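# Every Stationary Point of the Worst-Case Stopping Time Prunes to an Optimal Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentiable stopping time lets one train an optimizer by descending the number of iterations it needs. The training problem is nonconvex, so it is unclear whether descent must lead to acceleration. We determine where descent can halt in worst-case training over all smooth convex functions, with every coefficient of a fixed-step method trainable. If no direction lowers the worst-case loss to first order, then removing redundant gradient queries turns the method into exactly the optimized gradient method, with the same loss. Descent with pruning can therefore halt only at a method that reaches accuracy $\varepsilon$ in fewer than $\sqrt{2LR^2/\varepsilon}$ iterations. We prove the same classification for the usual fixed-budget objective and for strongly convex problems. We also show that spurious local minima exist, but that no barrier separates them from the optimum.

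## 1 Introduction

Optimization algorithms are increasingly designed by numerical training. One parameterizes a method, measures its performance on a class of problems, and improves the parameters by local descent. Xie, Fong, Yuan and Wen [1] brought the iteration count into this framework by defining a sensitivity of the time needed to reach a target loss.

A sensitivity does not tell us where training ends. On $L$-smooth convex problems with initial distance $R$, gradient descent with step $1/L$ needs about $LR^2/(4\varepsilon)$ iterations, while the best methods need about $\sqrt{LR^2/\varepsilon}$. Local descent might stall anywhere in between. To our knowledge, existing guarantees that training finds a good method concern quadratic objectives. For general convex functions, global optimality has been certified by a separate lower bound or by branch-and-bound [17].

We study the worst-case stopping time over all smooth convex functions, with no small-step limit and no relaxation. Our results are the following.

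- **Stationary points.** Every stationary method reduces to the optimized gradient method (OGM) when its redundant queries are removed, and its loss is unchanged (Theorem 1). In the strongly convex case it reduces to the information-theoretic exact method (ITEM) (Theorem 2).
- **Local minima and barriers.** With $N$ steps, the optimal loss of each horizon $1\le k\le N$ occurs at a local minimum (Proposition 1). Nevertheless, every strict sublevel set is path-connected (Theorem 3).
- **Training.** Descent on the stopping time, combined with pruning, can halt only at OGM. Its stopping time is then within a factor $\sqrt2+o(1)$ of the best deterministic method (Corollary 1).

### 1.1 Related Work

**Stopping Times and Learning to Optimize.** Differentiable stopping times were developed in [1, 2] and applied to restarts in [3]. The per-instance minimum time is studied as a control problem in [4]. For quadratics, meta-gradient descent finds the best constant step size [5], learned schedules have been analyzed and compared with Chebyshev steps [6, 7], and the training of wide neural optimizers converges [8].

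**Computer-Aided Algorithm Design.** The worst case of a given method is the value of a semidefinite program [9, 10]. Optimizing convex relaxations of this program produced OGM [11] and ITEM [13], which match the lower bounds in [12, 14]. OGM was recently shown to be the only global minimizer among fixed-step methods [16]. Theorem 1 extends this from global minimizers to all stationary points. The unrelaxed problem is solved by branch-and-bound in [17], and a distributionally robust version is trained by local descent in [18]. In [15], orthogonal gradients are imposed through exact subspace searches. Here they are a consequence of stationarity.

**Multipliers and Landscapes in Control.** Our certificates are finite-horizon Zames–Falb multipliers, and their triangular factorization is classical [19]. The node elimination that we use is stochastic complementation [20]. The closest analogue of Theorem 1 that we know is in linear quadratic Gaussian control, where stationary controllers with minimal realizations are globally optimal [21].

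## 2 Worst-Case Stopping Time: From Stationarity to Optimality

An *instance* is a convex function $f$ with $1$-Lipschitz gradient, in any dimension, together with a minimizer $x_\star$ and a point $x_0$ satisfying $\|x_0-x_\star\|\le1$. General $L$ and $R$ follow by replacing $\varepsilon$ with $\varepsilon/(LR^2)$. A method with $N$ steps has the form
$$
x_i=x_0-\sum_{j<i}\theta_{ij}\nabla f(x_j),\qquad 1\le i\le N, \tag{1}
$$
where all the real numbers $\theta_{ij}$ are trainable.

**Step-Size Schedules and Momentum.** A schedule $(\alpha_j)$ corresponds to $\theta_{ij}=\alpha_j$. Heavy-ball and Nesterov momentum with time-varying coefficients also have the form (1).

**Optimized Gradient Method.** Fix $k\ge0$ and set $A_{-1}=0$. Define positive numbers by
$$
A_j=A_{j-1}+a_j,\qquad a_j^2=2A_j\ \ (j<k),\qquad a_k^2=A_k. \tag{2}
$$
With $g_j=\nabla f(x_j)$, the method $\mathrm{OGM}_k$ is
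$$
A_jx_j=A_{j-1}(x_{j-1}-g_{j-1})+a_jz_j,\qquad z_j=x_0-\sum_{i<j}a_ig_i. \tag{3}
$$
It guarantees $f(x_k)-f_\star\le\varepsilon_k:=1/(2A_k)$ [11]. The numbers $\varepsilon_k$ decrease strictly, and $\varepsilon_k\sim k^{-2}$. No deterministic method with $k$ first-order oracle calls has a better guarantee [12].

### 2.1 Differentiating the Worst-Case Stopping Time

For a nonempty set $I\subseteq\{0,\dots,N\}$ of tested iterates, let
$$
W_I(\theta)=\sup_{\text{instances}}\ \min_{j\in I}\ \big(f(x_j)-f_\star\big).
$$
The choice $I=\{N\}$ is the fixed-budget objective. We write $W_k$ when $I=\{0,\dots,k\}$.

**Definition 1 (Worst-Case Stopping Time).** Let $N(\theta,\varepsilon)$ be the supremum, over instances, of the first index $j$ with $f(x_j)-f_\star\le\varepsilon$. Equivalently,
$$
N(\theta,\varepsilon)=\min\{k: W_k(\theta)\le\varepsilon\}.
$$

Write $W_I'(\theta;\delta)=\limsup_{t\downarrow0}\,(W_I(\theta+t\delta)-W_I(\theta))/t$. Applying the sensitivity of [1, Definition 3] to the sequence $W_k$ gives, at $N=N(\theta,\varepsilon)\ge1$,
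$$
\partial_\delta N:=\frac{W_N'(\theta;\delta)}{W_{N-1}(\theta)-W_N(\theta)}. \tag{4}
$$
The denominator is positive, so the sign is that of $W_N'(\theta;\delta)$.

**Definition 2 (Stationarity).** A method $\theta$ is *stationary* for $W_I$ if $W_I'(\theta;\delta)\ge0$ for every $\delta$.

This includes all local minima and all saddle points with zero gradient. It also includes any point at which a finite mixture of worst-case instances has zero mean hypergradient.

### 2.2 Classification of the Stationary Points

**Definition 3 (Pruning).** A *pruning* of $\theta$ keeps a subsequence of the iterates. Each discarded gradient is replaced in (1) by zero or by a fixed convex combination of earlier retained gradients. Keeping $k+1$ iterates gives a method with $k$ steps.

**Theorem 1 (Stationary Methods Prune to OGM).** *Let $\theta$ be an $N$-step method that is stationary for $W_I$. Then, for some $0\le k\le N$,*
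$$
W_I(\theta)=\varepsilon_k\qquad\text{and}\qquad\theta\text{ prunes to }\mathrm{OGM}_k .
$$

A stationary method may waste queries, but it is exactly minimax optimal for the number of queries that remain.

The proof, in Appendix B, treats a convergence certificate as a flow between the iterates. Flow from later to earlier iterates is what prevents the usual convex reformulation. We eliminate the iterates from last to first, and show that such flow can leave only a redundant query.

The same argument applies when $f$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$. As in [13], we write (1) and Definition 3 using the shifted gradients $\nabla f(x_j)-\mu(x_j-x_0)$. This describes the same methods, through the invertible polynomial substitution $\theta\mapsto(\mathrm{Id}+\mu\theta)^{-1}\theta$.

**Theorem 2 (Strongly Convex Problems).** *Let $\theta$ be stationary for the worst-case value of $\|x_N-x_\star\|^2$ over this class, with $\|x_0-x_\star\|\le1$. Then, for some $0\le k\le N$, it prunes to the $k$-step ITEM and has the same worst-case value.*

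The proof is in Appendix C.

### 2.3 Spurious Minima and the Absence of Barriers

Pruning cannot be omitted from Theorem 1.

**Proposition 1 (Spurious Minima).** *Let $N\in I$. For each $1\le k\le N$, the function $W_I$ has a local minimum with value $\varepsilon_k$.*

These minima can be escaped with an arbitrarily small increase in the loss.

**Theorem 3 (No Barriers).** *For every $\tau$, the set $\{\theta:W_I(\theta)<\tau\}$ is path-connected.*

Both results are proved in Appendix D.

## 3 Application to Learning to Optimize

The proof of Theorem 1 is constructive. One semidefinite program gives an optimal certificate. A linearized program then gives either a descent direction or a worst-case instance from which the pruning can be read off.

> **Algorithm 1 (Stopping-Time Descent with Pruning).** Repeat:
> 1. Set $N=N(\theta,\varepsilon)$ and truncate $\theta$ to $N$ steps.
> 2. If some $\delta$ has $\partial_\delta N<0$, take a step along $\delta$ that lowers $W_N$.
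> 3. Otherwise prune as in Theorem 1, and halt if nothing is removed.

**Corollary 1 (Training Halts Only at Acceleration).** *Let $0<\varepsilon<1/2$, and start Algorithm 1 at any method with finite stopping time. The stopping time never increases, and every pruning that removes an iterate lowers it. If the algorithm halts, then $\theta=\mathrm{OGM}_N$ and*
$$
N=N(\theta,\varepsilon)<\sqrt{2/\varepsilon}-1 .
$$
*Every deterministic first-order method has worst-case stopping time at least $(1-o(1))/\sqrt\varepsilon$.*

The proof is in Appendix E, which also shows that the factor $\sqrt2$ is attained.

This gives a structural reason for the change of objective proposed in [1]. Under a fixed budget, the points of Proposition 1 with $k<N$ are traps, and pruning leaves the objective unchanged. Under the stopping-time objective, pruning the same points is strict progress.

## 4 Conclusion

For worst-case training on smooth convex functions, first-order stationarity forces exact optimality up to redundant queries, and the landscape has no barriers.

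These results describe where training can halt. They do not bound the number of training steps or exclude divergence of the parameters. They also require all coefficients in (1) to be trainable, and they do not cover averages over a fixed task distribution. Quantitative versions and the criterion $\|\nabla f\|\le\varepsilon$ remain open.

## References

[1] Z. Xie, Y. Fong, H. Yuan, Z. Wen. Accelerating optimization via differentiable stopping time. arXiv:2505.22509, 2025.

[2] Z. Xie, W. Yin, Z. Wen. ODE-based learning to optimize. arXiv:2406.02006, 2024.

[3] Y. Fong, Z. Xie, Z. Wen. Learning to restart: Differentiable restart policies for optimization dynamics. arXiv:2611.08883, 2026.

[4] L. Mudrik, I. Kaminer, P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915, 2026.

[5] X. Wang, S. Yuan, C. Wu, R. Ge. Guarantees for tuning the step size using a learning-to-learn approach. *ICML*, 2021.

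[6] S. Takabe, T. Wadayama. Convergence acceleration via Chebyshev step. arXiv:2010.13335, 2020.

[7] R. Sambharya, B. Stellato. Learning algorithm hyperparameters for fast parametric convex optimization. arXiv:2411.15717, 2024.

[8] Q. Song, W. Lin, H. Xu. Learning provably improves the convergence of gradient descent. *NeurIPS*, 2025.

[9] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.

[10] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[11] D. Kim, J. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.

[12] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.

[13] A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.*, 2023.

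[14] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

[15] Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.

[16] On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. Preprint, 2026. Cited as described by Y. Ye and K. Liu, arXiv:2609.09152, §1.2.

[17] S. Das Gupta, B. Van Parys, E. Ryu. Branch-and-bound performance estimation programming. *Math. Program.*, 2024.

[18] V. Ranjan, J. Park, B. Stellato. Learning distributionally robust first-order methods for convex optimization. arXiv:2605.06585, 2026.

[19] J. Willems, R. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Automat. Control*, 1968.

[20] C. Meyer. Stochastic complementation, uncoupling Markov chains, and the theory of nearly reducible systems. *SIAM Review*, 1989.

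[21] Y. Tang, Y. Zheng, N. Li. Analysis of the optimization landscape of linear quadratic Gaussian control. *Math. Program.*, 2023.

[22] C. Park, J. Park, E. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.*, 2023.

## A Certificates and Stationarity

Translate so that $x_\star=0$ and $f_\star=0$. For data $(x_j,g_j,f_j)$, put
$$
p_j=x_j-g_j,\qquad F_j=f_j-\tfrac12\|g_j\|^2,\qquad Q_{ij}=F_i-F_j-\langle g_j,p_i-p_j\rangle .
$$
Add an index $\star$ whose data are zero. By the interpolation theorem [10], the data come from a $1$-smooth convex function if and only if every $Q_{ij}\ge0$. In particular,
$$
Q_{j\star}=F_j\ge0,\qquad Q_{\star j}=\langle g_j,p_j\rangle-F_j\ge0 .
$$

Call $0,\dots,N$ *nodes*. A *flow* consists of weights $\lambda_{ij}\ge0$ on edges $i\to j$ between distinct elements of $\{\star,0,\dots,N\}$, and a probability vector $\sigma$ supported on $I$. We regard $\sigma_j$ as the weight $\lambda_{j\infty}$ of an edge to a terminal $\infty$, with $g_\infty=0$. Inflow must equal outflow at every node. Define
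$$
u_j=\sum_l\lambda_{jl}(g_j-g_l),\qquad v_j=\sum_i\lambda_{ij}(p_j-p_i),\qquad X=\sum_j\lambda_{\star j}g_j,
$$
where the first sum includes $l=\star,\infty$ and the second includes $i=\star$. Conservation gives $\sum_j\langle g_j,v_j\rangle=\sum_j\langle u_j,p_j\rangle$ and $\sum_ju_j=X$.

After substituting (1), the expression
$$
S=\tau\|x_0\|^2-\sum_j\langle g_j,v_j\rangle-\tfrac12\sum_j\sigma_j\|g_j\|^2
$$
is a quadratic form in $(x_0,g_0,\dots,g_N)$. We identify it with a symmetric matrix $S(\theta;\lambda,\tau)$, so that its value at vectors with Gram matrix $G$ is $\langle S,G\rangle$. Conservation also gives
$$
\sum_j\sigma_jf_j+\sum_{i,\ j\ne\infty}\lambda_{ij}Q_{ij}+\langle S,G\rangle=\tau\|x_0\|^2. \tag{5}
$$
Hence $S\succeq0$ certifies $W_I(\theta)\le\tau$.

**Lemma 1.** *Fix $\theta$ and $\tau$. Let $G\succeq0$ be nonzero, with $\langle S,G\rangle\le0$ for every flow. Then a positive multiple of $G$ is the Gram matrix of a run of $\theta$ with $\|x_0\|=1$ and $\min_{j\in I}f_j\ge\tau$.*

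*Proof.* Choose vectors with Gram matrix $G$, and maximize $\min_{j\in I}f_j$ over $(F_j)$ subject to $Q_{ij}\ge0$. The dual of this linear program minimizes $\tau\|x_0\|^2-\langle S,G\rangle$ over flows. The dual is feasible and has value at least $\tau\|x_0\|^2$. So the primal attains such a value, and interpolation gives a function. If $x_0=0$, then all iterates and gradients vanish, contradicting $G\ne0$. We can therefore rescale. ∎

**Lemma 2.** *Suppose that $\theta$ is stationary and that $x_0,\dots,x_N$ are distinct as formal expressions in (1). Put $\tau=W_I(\theta)$. Then $\tau>0$, and there are a flow with $S\succeq0$ and a run with $\|x_0\|=1$ such that*
$$
\lambda_{ij}Q_{ij}=0,\qquad\sigma_j(f_j-\tau)=0,\qquad\langle u_i,g_j\rangle=0\ \ (j<i), \tag{6}
$$
$$
X=2\tau x_0,\qquad v_j+\sigma_jg_j-u_j=\sum_{i>j}\theta_{ij}u_i. \tag{7}
$$

*Proof.* The function $c\|x\|^2$ with small $c>0$ shows that $\tau>0$. The finite number $\tau$ is the value of the semidefinite program in $(G,F)$ with constraints $Q_{ij}\ge0$ and $\|x_0\|^2\le1$.

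This program has a feasible point with $G\succ0$. To see this, start with $f=\|x\|^2/4$ on $\mathbb R^{N+2}$ and a unit vector $x_0$. If $x_0,g_0,\dots,g_{j-1}$ are independent, then $x_j$ differs from $0$ and from the earlier iterates. A small smooth perturbation supported near $x_j$ makes $g_j$ independent too, while keeping $0\prec\nabla^2f\prec\mathrm{Id}$.

The remaining constraints are affine, so the dual optimum is attained. Thus some flow $\lambda$ has $S_0:=S(\theta;\lambda,\tau)\succeq0$. Consider the convex set of matrices
$$
C=S(\theta;\lambda',\tau')+D_\theta S(\theta;\lambda,\tau)[\delta],
$$
where $\lambda'$ is a flow, $\tau'<\tau$, and $\delta$ is arbitrary. If some $C\succ0$, then for small $t>0$,
$$
S\big(\theta+t\delta;\,(1-t)\lambda+t\lambda',\,(1-t)\tau+t\tau'\big)=(1-t)S_0+tC+O(t^2)\succeq0 .
$$
This gives $W_I'(\theta;\delta)\le\tau'-\tau<0$, contradicting stationarity.

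By separation, there is a nonzero $G\succeq0$ with $\langle C,G\rangle\le0$ for all such $C$. Since $\delta$ is arbitrary, $\langle D_\theta S[\delta],G\rangle=0$, which is the last condition in (6). Letting $\tau'\uparrow\tau$ and applying Lemma 1 gives a run with $\min_If_j\ge\tau$. Identity (5) now forces the first two conditions in (6), and also $\langle S_0,G\rangle=0$.

A nonnegative quadratic form has zero gradient wherever it vanishes. Differentiating $S_0$ in $x_0$ and in $g_j$ gives (7). ∎

## B Proof of Theorem 1

**Step 0: Repeated queries.** Suppose $x_i$ and $x_j$ are the same formal expression, with $i<j$. Delete $x_j$, replace $g_j$ by $g_i$, and replace $j$ by $i$ in $I$ if necessary. The loss is unchanged. Every perturbation of the shorter method lifts linearly to the original one by copying row $i$ to row $j$, so stationarity is preserved. After finitely many such merges, Lemma 2 applies.

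**Step 1: Nodes that the flow does not reach.** Let $K$ be the set of nodes reachable from $\star$ along edges of positive weight. No flow enters the complement of $K$, so none leaves it. The flow there is a circulation, and $\sigma$ vanishes there. By (6),
$$
\sum_{j\notin K}\langle u_j,p_j\rangle=0,\qquad\sum_{j\notin K}u_j=0,\qquad\langle u_j,p_j\rangle=\langle u_j,x_0-g_j\rangle .
$$
Consequently
$$
0=\sum_{j\notin K}\langle u_j,g_j\rangle=\tfrac12\sum_{j,l\notin K}\lambda_{jl}\|g_j-g_l\|^2,
$$
and $u_j=0$ outside $K$.

Now evaluate $S$ at the data $x_0'=0$, $g_j'=g_j\mathbf 1_{j\notin K}$. Every $u_j'$ vanishes, so $S=0$. The equations (7) therefore hold for these data and give $v_j'=0$. Each $p_j'$ with $j\in K$ is thus a weighted average over its predecessors. Since $p'_\star=0$, the maximum principle gives $p_j'=0$ on $K$. In other words,
$$
\sum_{j\notin K}\theta_{ij}g_j=0\qquad(i\in K). \tag{8}
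$$

From now on, nodes belong to $K$. Let $V_j=\operatorname{span}\{g_i:i\in K,\ i\le j\}$, with orthogonal projector $\Pi_j$. By (8), $x_j\in x_0+V_{j-1}$.

**Step 2: Elimination.** We remove nodes from the largest to the smallest. Let $m$ be the largest remaining node, with inflow $D$. To remove it, add $\lambda_{im}\lambda_{ml}/D$ to each $\lambda_{il}$ and discard loops. This preserves conservation and reachability, so $D>0$ at every stage. The quantities computed from the weights change as follows:
$$
u_j\leftarrow u_j+\frac{\lambda_{jm}}Du_m,\qquad v_j\leftarrow v_j+\frac{\lambda_{mj}}Dv_m,\qquad X\leftarrow X-\frac{\lambda_{\star m}}Du_m. \tag{9}
$$

Keep $\sigma$ at its original value. We claim that, at every stage and for every remaining node $j$:

- (a) $\Pi_{j-1}u_j=0$;
- (b) $\Pi_j(v_j+\sigma_jg_j-u_j)=0$;
- (c) $\Pi_j(X-2\tau x_0)=0$;
- (d) $\lambda_{j\infty}\ge\sigma_j$, and $Q_{il}=0$ on every edge of positive weight with $l\ne\infty$.

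These hold initially by (6) and (7). Suppose they hold when $m$ is the largest node, and put
$$
\rho=\frac{\lambda_{m\infty}}D,\qquad\bar g=\frac1D\sum_l\lambda_{ml}g_l\in V_{m-1},\qquad e=g_m-\bar g=\frac{u_m}D .
$$
By (a), $e\perp V_{m-1}$. By (b), $\Pi_mv_m=(D-\sigma_m)e-\sigma_m\bar g$. The definition of $Q$ gives
$$
Q_{il}-Q_{im}-Q_{ml}=\langle g_m-g_l,\,p_i-p_m\rangle. \tag{10}
$$
Sum this with weights $\lambda_{im}\lambda_{ml}/D$ over all $i$ and all $l\ne\infty$. Using (d),
$$
\begin{aligned}
\sum_{i,\ l\ne\infty}\frac{\lambda_{im}\lambda_{ml}}DQ_{il}
&=-\big\langle(1-\rho)e-\rho\bar g,\ v_m\big\rangle\\
&=-(1-\rho)(D-\sigma_m)\|e\|^2-\rho\sigma_m\|\bar g\|^2 .
\end{aligned}
$$
The left side is nonnegative. The right side is nonpositive because $\sigma_m\le\rho D\le D$. So every term vanishes, and (d) is preserved. There are two cases.

- If $\rho=1$, call $m$ *essential*. All its outflow goes to $\infty$, and $g_m\perp V_{m-1}$.
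- If $\rho<1$, call $m$ *redundant*. Then $D>\sigma_m$, so $g_m=\bar g$. Moreover $\sigma_m=0$. Otherwise $\rho>0$ and $g_m=\bar g=0$, contradicting $f_m=\tau>0$.

In both cases $\lambda_{mj}\sigma_m=0$ for nodes $j<m$. Also $\Pi_ju_m=0$ and $\Pi_jv_m=-\sigma_m\Pi_jg_m$. Hence (9) preserves (a)–(c), which proves the claim.

**Step 3: The essential nodes form a chain.** Weights at a node $m$ now refer to the moment when $m$ is eliminated. For essential $m$, put $a_m=\lambda_{\star m}/(2\tau)$ and $A_m=D/(2\tau)$. By (c),
$$
\langle x_0,g_m\rangle=a_m\|g_m\|^2. \tag{11}
$$
Thus $\langle g_m,p_i\rangle=a_m\|g_m\|^2$ for nodes $i<m$, and $\langle g_m,p_m\rangle=(a_m-1)\|g_m\|^2$. It follows that
$$
Q_{im}=F_i-F_m-\|g_m\|^2\ \ (i<m),\qquad Q_{\star m}=(a_m-1)\|g_m\|^2-F_m. \tag{12}
$$

Let $n$ be the largest node with $\sigma_n>0$. It is essential, with $f_n=\tau$ and hence $g_n\ne0$. For every node $i<n$, (12) gives
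$$
f_i\ge F_i\ge F_n+\|g_n\|^2>\tau .
$$
Therefore $\sigma_n=1$. Nodes above $n$ never acquire an edge to $\infty$. So $n$ is the last essential node, and $A_n=1/(2\tau)$.

Every essential $m$ has $f_m\ge\tau$, so $g_m\ne0$. Taking the inner product of (b) with $g_m$ yields $\lambda_{\star m}a_m-D=D-\sigma_m$. That is,
$$
a_m^2=2A_m\ \ (m<n),\qquad a_n^2=A_n. \tag{13}
$$
In particular $a_m>0$, so $Q_{\star m}=0$ by (d).

We next show, by upward induction, that every redundant $m<n$ has $Q_{\star m}=0$ and $\rho=0$. Since $Q_{m\star}=F_m>0$, such a node has no edge to $\star$. For each node $l$ with $\lambda_{ml}>0$, we have $Q_{ml}=Q_{\star l}=0$, and so $F_m=\langle g_l,p_m\rangle$. Summing with weights $\lambda_{ml}/D$ gives
$$
(1-\rho)F_m=\langle g_m,p_m\rangle=F_m+Q_{\star m}.
$$
Hence $\rho=0$ and $Q_{\star m}=0$. It also follows that $g_m$ is a convex combination of earlier essential gradients.

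Eliminating a redundant node therefore leaves the edges to $\infty$ unchanged. Eliminating an essential node turns each of its incoming edges into an edge to $\infty$. Since redundant nodes have $\rho=0$, an essential node $m$ receives no flow from them.

Nor does $m$ receive flow from a node $i$ when an essential node $j$ lies strictly between $i$ and $m$. Indeed, (12) would give $F_i>F_j\ge F_m+\|g_m\|^2$, so that $Q_{im}>0$.

Thus $m$ receives flow only from $\star$ and from the preceding essential node $m^-$. The latter edge becomes the entire outflow of $m^-$. Therefore $A_m=A_{m^-}+a_m$, with $A_{m^-}=0$ for the first essential node. Together with (13), this is the recursion (2). If there are $k+1$ essential nodes, then $\tau=1/(2A_n)=\varepsilon_k$.

**Step 4: The method.** For essential $m$, we have $v_m=2\tau(A_mp_m-A_{m^-}p_{m^-})$. By (a), (b) and $g_m\perp V_{m-1}$,
$$
\Pi_{m-1}(A_mx_m-A_{m^-}p_{m^-})=0 .
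$$
The vector in parentheses lies in $a_mx_0+V_{m-1}$, so it equals $a_m(x_0-\Pi_{m-1}x_0)$. The earlier essential gradients form an orthogonal basis of $V_{m-1}$. Hence (11) gives
$$
A_mx_m=A_{m^-}(x_{m^-}-g_{m^-})+a_m\Big(x_0-\sum_{i<m,\ i\text{ essential}}a_ig_i\Big).
$$
This is (3).

Keep the essential nodes. Replace the gradients outside $K$ or after $n$ by zero, and replace each remaining redundant gradient by its convex combination. By (8), the retained iterates of this run are unchanged. Their gradients are linearly independent, so the coefficients of the pruned method are those of $\mathrm{OGM}_k$. ∎

## C Proof of Theorem 2

Scale so that $L-\mu=1$, and translate so that $x_\star=0$ and $f_\star=0$. Let $g_j,p_j,F_j,Q_{ij}$ refer to the $1$-smooth convex function $f-\frac\mu2\|\cdot\|^2$. The shifted gradients are $d_j=g_j+\mu x_0$, and $x_i=x_0-\sum_{j<i}\theta_{ij}d_j$.

**Stationarity.** The nodes are now $0,\dots,N-1$, flows have $\sigma=0$, and
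$$
S=\tau\|x_0\|^2-\|x_N\|^2-\sum_j\langle g_j,v_j\rangle
$$
is a form in $(x_0,d)$. In Lemma 1, the flows now form a cone. Its hypothesis makes the cost $\sum_j\langle g_j,v_j\rangle$ bounded below, and hence nonnegative, on this cone. So values $F_j$ with all $Q_{ij}\ge0$ exist, and the zero flow gives $\|x_N\|^2\ge\tau\|x_0\|^2$.

Step 0 and the proof of Lemma 2 then apply, with $\tau>0$ by [14]. They give a run with $\|x_N\|^2=\tau$, $\lambda_{ij}Q_{ij}=0$, and
$$
u_i\perp d_j\ \ (j<i),\qquad x_N\perp d_j,\qquad v_j-u_j=\sum_{j<i<N}\theta_{ij}u_i+2\theta_{Nj}x_N,
$$
$$
2\tau x_0-2x_N+\mu Y-(1+\mu)X=0,\qquad Y:=\sum_j\lambda_{j\star}p_j. \tag{14}
$$

Step 1 applies with $d$ in place of $g$. At the auxiliary data, $S=-\|x_N'\|^2\ge0$. So $S=0$, and (8) also holds for $i=N$. Let $V_j$ be spanned by the $d_i$ with $i\in K$ and $i\le j$. Then $x_N=x_0-\Pi_{N-1}x_0$.

**Elimination.** Relabel the edges into $\star$ as edges into $\infty$, and eliminate as before. The vector $Y$ changes by $-\lambda_{m\infty}v_m/D$. Properties (a) and (b), with $\sigma=0$, are preserved by (9). So is the identity
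$$
\Pi_j\big(2\tau x_0+\mu Y-(1+\mu)X\big)=0. \tag{15}
$$

At the largest node $m$, write $d_m-\Pi_{m-1}d_m=\gamma e$, where $\gamma\ge0$ and $e$ is a unit vector if $\gamma>0$. If $\gamma=0$, call $m$ redundant. Then $\Pi_mv_m=0$ and $g_m-g_l\in V_m$ for nodes $l$, so summing (10) shows that (d) is preserved.

If $\gamma>0$, call $m$ essential. Put $\xi=\langle x_0,e\rangle$, $a=\lambda_{\star m}$, $c=\lambda_{m\infty}$ and $b=(1+\mu)a+\mu c$. Let $A\ge c$ be the total flow from the remaining nodes to $\infty$, which equals their total inflow from $\star$.

The $e$-coordinates of $(g_l,p_l)$ are $(-\mu\xi,\,(1+\mu)\xi)$ for nodes $l<m$, and $(\gamma-\mu\xi,\,(1+\mu)\xi-\gamma)$ for $l=m$. Hence
$$
\langle u_m,e\rangle=D\gamma-\mu c\xi,\qquad\langle v_m,e\rangle=(1+\mu)a\xi-D\gamma .
$$
Property (b) and equation (15) become
$$
2D\gamma=b\xi,\qquad b\gamma=2\big(\tau+\mu(1+\mu)A\big)\xi .
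$$
Thus $\xi>0$ and
$$
b^2=4D\big(\tau+\mu(1+\mu)A\big)>4\mu^2c^2. \tag{16}
$$
It follows that $a>0$ and $\langle u_m,e\rangle=(b-2\mu c)\xi/2>0$.

If $m$ had an edge to a node $l$, then (10) would give $\sum_i\lambda_{im}Q_{il}=-\gamma\langle u_m,e\rangle<0$. So $c=D$, and (d) is again preserved. Moreover $\Pi_{m-1}g_m=0$, $Q_{\star m}=0$, and
$$
Q_{im}=F_i-F_m-\gamma(\gamma-\mu\xi)\ \ (i<m),\qquad\gamma(\gamma-\mu\xi)>0. \tag{17}
$$

**The chain.** Put $z_m=x_0-\Pi_{m-1}x_0$, so that $\|z_m\|^2\ge\tau$. For redundant $m$, property (a) gives $g_m-\bar g=-\rho\mu z_m$. The upward induction of Step 3 now reads
$$
(1-\rho)F_m=\langle\bar g,p_m\rangle=F_m+Q_{\star m}+\rho\mu(1+\mu)\|z_m\|^2 .
$$
Hence $\rho=0$, $Q_{\star m}=0$, and $d_m$ is a convex combination of earlier essential $d_i$.

An original edge $j\to\star$ forces $F_j=0$. By (17), and because redundant nodes have $\rho=0$, only the last essential node can have such an edge. The chain argument of Step 3, with (17) in place of (12), gives $c=D=A=:A_m$ and $a=A_m-A_{m^-}$.

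With $B_m=A_m/\tau$, equation (16) becomes
$$
(1+2\mu)B_m-(1+\mu)B_{m^-}=2\sqrt{B_m\big(1+\mu(1+\mu)B_m\big)} .
$$
The right side is strictly concave in $B_m$ and is at least the left side at $0$. So there is at most one positive solution. The inner product of (14) with $x_N$ gives $\tau=1/(1+\mu(1+\mu)B)$, where $B$ is the last $B_m$, or $0$ if there is none. Thus $\tau$ is a number $\tau_k$ that depends only on $\mu$ and the number $k$ of essential nodes.

**The method.** For essential $m$, the relations $\Pi_{m-1}v_m=\Pi_{m-1}g_m=0$ and $\xi/\gamma=2A_m/b$ give
$$
x_m=z_m+\frac{A_{m^-}}{A_m}\big(p_{m^-}-(1+\mu)z_m\big),\qquad z_{m+1}=z_m-\frac{2A_m}{b}(g_m+\mu z_m).
$$
The vector $z$ is unchanged at other indices, and $x_N=z_N$. The essential $d_m$ are independent. As in Step 4, $\theta$ therefore prunes to a $k$-step method $\theta^{(k)}$ that depends only on $k$ and $\mu$.

Finally, the $k$-step ITEM is a global minimizer among $k$-step methods, and its value decreases strictly with $k$ [13, 14]. It is therefore stationary, and its value is $\tau_j$ for some $j\le k$. By induction, $\tau_j$ is the value of the $j$-step ITEM for every $j<k$. Hence $j=k$, nothing is pruned, and ITEM equals $\theta^{(k)}$. ∎

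## D Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Let $\theta$ query $x_j=x_0+g_0$ for $1\le j\le N-k$, ignore these gradients, and then run $\mathrm{OGM}_k$ from $x_0$. Then $W_I(\theta)\le\varepsilon_k$. We give one instance, of the type used in [12], on which every nearby method has loss at least $\varepsilon_k$.

Take the numbers in (2), and nonzero orthogonal vectors $h_0,\dots,h_k$ satisfying
$$
a_{j+1}\|h_{j+1}\|^2=(a_j-1)\|h_j\|^2 .
$$
Scale them so that $x_0=\sum_ja_jh_j$ has norm $1$. Define
$$
f(x)=\max_{w\ge0,\ \sum w_j\le1}\ \sum_j\Big(w_j\langle h_j,x\rangle-\tfrac12w_j^2\|h_j\|^2\Big).
$$
This is the Moreau envelope of $\max(0,\max_j\langle h_j,\cdot\rangle)$. It is convex and $1$-smooth, with minimum $f(0)=0$. Its gradient is $\sum_jw_jh_j$ at the maximizing $w$.

Put $t_j=a_j\|h_j\|^2$. By (2), $a_jt_j=2(A_jt_{j+1}-A_{j-1}t_j)$ for $j<k$. Summing gives
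$$
1=\sum_ja_jt_j=(2A_{k-1}+a_k)t_k=A_k(2a_k-1)\|h_k\|^2 .
$$
Let $E_j=x_0+\operatorname{span}(h_0,\dots,h_{j-1})$. Choosing $w_k=1$ shows that $f\ge(a_k-\frac12)\|h_k\|^2=\varepsilon_k$ on $E_k$.

For $x\in E_j$ and $l\ge j$, the derivative of the maximand in $w_l$ is $(a_l-w_l)\|h_l\|^2$. If $l>j$ and $w_l>0$, this is less than $t_l$, while the derivative in $w_j$ is at least $t_{j+1}\ge t_l$. So the maximizer has $w_l=0$ for $l>j$, and $\nabla f(x)\in\operatorname{span}(h_0,\dots,h_j)$. The same comparison gives $\nabla f(x_0+ch_0)=h_0$ for $c\ge0$.

For any method near $\theta$, rows $1,\dots,N-k$ have negative sums. Hence $g_0=\dots=g_{N-k}=h_0$. By induction, $x_{N-k+j}\in E_j$ for $1\le j\le k$. All iterates lie in $E_k$, so the loss is at least $\varepsilon_k$. ∎

*Proof of Theorem 3.* We may assume $\tau>0$. By separation and Lemma 1, $W_I(\theta)<\tau$ if and only if some flow has $S\succ0$. Call a flow *feasible* if $S\succ0$ for some $\theta$.

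It suffices to connect certificates of two given methods by a path of feasible flows. Indeed, $S\succ0$ is an open condition, and it is convex in $\theta$ for a fixed flow. A finite cover of the path of flows then yields a polygonal path of methods in the sublevel set.

**A feasibility test.** Let $M$ be the matrix with $v=Mp$. Its off-diagonal entries are $M_{ji}=-\lambda_{ij}$, and its diagonal holds the inflows. Flows correspond exactly to pairs $(M,\sigma)$ in which $M$ has nonpositive off-diagonal entries, nonnegative row sums, and column sums at least $\sigma$.

With $H=\mathrm{Id}+\theta$, minimizing over $x_0$ shows that $S\succ0$ is equivalent to
$$
MH+(MH)^\top-\operatorname{diag}(\sigma)-\frac{(M\mathbf 1)(M\mathbf 1)^\top}{2\tau}\succ0. \tag{18}
$$
In a feasible flow every node is reachable, since otherwise the indicator of the unreachable nodes makes $S$ vanish. Node elimination then gives $M=UT$. Here $U$ is unit upper triangular with nonpositive off-diagonal entries, and $T$ is lower triangular with diagonal entries $D_j>0$.

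Multiply (18) by $U^{-1}$ on the left and by $U^{-\top}$ on the right. As $\theta$ varies, $THU^{-\top}$ ranges over all lower triangular matrices with diagonal $(D_j)$. The off-diagonal entries of the resulting symmetric matrix are therefore free. So the flow is feasible if and only if
$$
\varphi_j:=2D_j-\sum_l\sigma_l\,(U^{-1})_{jl}^2-\frac{(T\mathbf 1)_j^2}{2\tau}>0\quad\text{for all }j .
$$

**Removing backward edges.** Adding small cycles $\star\to j\to\star$, we may assume that the initial certificate has $\lambda_{j\star}>0$ for all $j$. Let $m$ be the last column in which $U$ differs from the identity, and let $\rho$ be the sum of that column. Row $m$ of $M$ equals row $m$ of $T$, and $M_{lm}=U_{lm}D_m$ for $l\le m$. Hence
$$
\rho D_m\ge\sigma_m+\lambda_{m\star}>0 .
$$

For $0\le t\le1$, put $s=1-t+t\rho$. Multiply row $m$ of $T$ by $s$, and multiply the off-diagonal entries of column $m$ of $U$ by $(1-t)/s\le1$. The product becomes
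$$
M(t)=M+t(\rho\,\mathbf e_m-U_{\cdot m})\,T_{m\cdot},
$$
where $\mathbf e_m$ is the $m$th coordinate vector.

This matrix defines a flow. Its column sums are unchanged, and row $m$ is multiplied by $s$. Each row $l<m$ gains a nonnegative multiple of row $m$, and its entry in column $m$ becomes $(1-t)M_{lm}\le0$.

The flow also remains feasible:

- For $j>m$, the number $\varphi_j$ is unchanged.
- For $j<m$, the Neumann series gives $0\le U(t)^{-1}\le U^{-1}$ entrywise, so $\varphi_j(t)\ge\varphi_j(0)$.
- For $j=m$, we have $\varphi_m(t)/s^2=2D_m/s-\sigma_m/s^2-(T\mathbf 1)_m^2/(2\tau)$. This increases as $s$ decreases, because $sD_m\ge\sigma_m$.

At $t=1$, column $m$ of $U$ agrees with the identity. After at most $N$ such deformations, $U=\mathrm{Id}$.

Finally, the feasible flows with lower triangular $M$ are those satisfying
$$
2M_{jj}-\sigma_j-\frac{(M\mathbf 1)_j^2}{2\tau}>0\quad\text{for all }j .
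$$
They form a convex set, which completes the path. ∎

## E Proof of Corollary 1

Truncation preserves the stopping time, and a descent step keeps $W_N\le\varepsilon$. If no descent direction exists, Theorem 1 prunes $\theta$ to $\mathrm{OGM}_k$ with $\varepsilon_k=W_N(\theta)\le\varepsilon$. The new stopping time is at most $k$. If nothing is removed, then $\theta=\mathrm{OGM}_N$.

To bound $N$, we use the standard potential for OGM [22]. For $j<N$, the inequality $A_{j-1}Q_{j-1,j}+a_jQ_{\star j}\ge0$, together with (2) and (3), gives
$$
A_jF_j-A_{j-1}F_{j-1}\le a_j\langle g_j,z_j\rangle-A_j\|g_j\|^2=\tfrac12\|z_j\|^2-\tfrac12\|z_{j+1}\|^2 .
$$
So $A_jF_j+\frac12\|z_{j+1}\|^2\le\frac12$, and in particular $\|z_j\|\le1$. Therefore
$$
A_jf_j=A_jF_j+\tfrac14\|z_j-z_{j+1}\|^2\le\tfrac12+\tfrac12\|z_j\|^2\le1 .
$$
Since $a_0=2$ and $a_j=1+\sqrt{1+a_{j-1}^2}$ for $1\le j<N$, we have $A_j\ge(j+2)^2/2$. It follows that
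$$
\varepsilon<W_{N-1}(\theta)\le\frac1{A_{N-1}}\le\frac2{(N+1)^2},
$$
which is the stated bound.

The constant is sharp. On $f(x)=x^2/2$ with $x_0=1$, we have $z_j=(-1)^j$ and $f_j=1/A_j$ for $j<N$. The algorithm therefore halts at $\mathrm{OGM}_N$ whenever $\varepsilon_N\le\varepsilon<1/A_{N-1}$, and $1/A_{N-1}\sim2/N^2$.

Finally, a deterministic method with worst-case stopping time $k$ can return an $\varepsilon$-accurate point after $k+1$ oracle calls, by selecting its best iterate. By [12], $\varepsilon_{k+1}\le\varepsilon$. Hence $k\ge(1-o(1))/\sqrt\varepsilon$. ∎
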